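# Curved Ridges of Optimal Solutions in a Class of Fractional Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a sum of p products of m ratios of affine functions can be optimal, or merely stationary, along a hypersurface that is not flat. For a single product (p = 1), we prove that this forces the objective to be a function of three linear ratios, whatever the numbers of variables and factors. The number three is best possible. The rank bound behind this result holds for arbitrary complex exponents, and it extends and sharpens bounds of Pereira and Yuzvinsky for pencils of hypersurfaces. For a sum of linear ratios (m = 1), we prove that the hypersurface is defined by an equation in four linear ratios; we do not know whether this bound is sharp. For m = 2 and unrestricted p, no bound exists.

## 1. Introduction

We study the problem

$$
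(\mathrm{FP}):\qquad \max\ g(x)=\sum_{j=1}^p\prod_{t=1}^m\frac{f_{jt}(x)}{h_{jt}(x)}\qquad\text{s.t. } x\in D,
$$

where $D\subset\mathbb R^N$ is a polytope, all $f_{jt},h_{jt}$ are affine and positive on $D$, and $g$ is not constant. Qiu, Zhu and Yin [1] treat (FP) by branch and bound, after writing each product as the exponential of a signed sum of logarithms. The cost of such a method depends on the dimension of the optimal set. It is therefore natural to ask what the largest optimal sets look like.

A *ridge* of $g$ is a connected real-analytic hypersurface in $\mathbb R^N$ on which all factors are positive and $\nabla g=0$. It is *curved* if it lies in no hyperplane. An optimal set of dimension $N-1$ in the interior of $D$ always contains a ridge. Flat ridges occur for products involving any number of variables: the function $\prod_{k=2}^N(x_k-x_1)(x_k+x_1)/x_k^2$ is maximal on $x_1=0$. Our question is whether a *curved* ridge can involve arbitrarily many variables in an essential way.

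The closest earlier work concerns hyperplane arrangements, where a product of powers of linear forms is called a master function. For generic exponents its critical points are isolated [2, 3]. Cohen, Denham, Falk and Varchenko [4, 5] studied critical sets of positive dimension. In particular, they obtained critical hypersurfaces from pencils with three completely reducible members, that is, members that are products of linear forms (see also [6]).

Pereira and Yuzvinsky [7] proved that such a pencil of degree at least two involves at most five independent linear forms. They obtained the bound seven when the third member is only a product of linear forms and nonreduced polynomials. These theorems constrain a whole member of a pencil. A ridge can be a single component of a level set, and its arrangement need not come from such a pencil (Example 2). We know of no earlier bound for general ridges, either for products or for sums of ratios.

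Our purpose is to give such bounds. We show that a curved ridge involves at most four independent affine functions when $p=1$, and at most five when $m=1$. The first bound is attained. The idea of counting the zeros of a Hessian-type determinant comes from [7]. Here the count takes place on the ridge itself and is combined with a Newton polygon estimate and a Sylvester–Gallai type lemma.

Section 2 develops this technique, and Section 3 proves the bounds. Section 4 records the effect of a ridge on the algorithm of [1]. Section 5 gives examples, and Section 6 concludes.

## 2. Boundary Expansion Technique

### 2.1. Homogeneous form

Let $\ell_1,\dots,\ell_n$ be pairwise nonproportional linear forms on $\mathbb C^{N+1}$, and let $U$ be the set where none of them vanishes. We consider two types of functions:

- **(P)** $\Phi=\sum_i\lambda_i\log\ell_i$, where $\lambda_i\in\mathbb C\setminus\{0\}$ and $\sum_i\lambda_i=0$;
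- **(S)** $\Phi=\sum_i f_i/\ell_i$, where $f_i$ is a linear form that is not a multiple of $\ell_i$.

A *curved ridge* of $\Phi$ is a hypersurface $C=\{F=0\}$ such that $F$ is irreducible and homogeneous of degree $d\ge2$ and $d\Phi=0$ on $C\cap U$. Its *vertex* is $V=\{\xi:\partial_\xi F\equiv0\}$. Its *rank* is $N+1-\dim V$. This is the least number of linear forms in which $F$ can be written, and it is at least 3. We write $\operatorname{Hess}F$ for the Hessian determinant.

**Lemma 1.** *Let $C$ be a curved ridge of $\Phi$.*

*(a) Each $C\cap\{\ell_i=0\}$ is a union of linear subspaces of codimension two.*

*(b) Each $\ell_i$ vanishes on $V$.*

*(c) If $V=0$, then $\operatorname{Hess}F$ does not vanish identically on $C$.*

*Proof.* (a) Consider a point where $\ell_i$ vanishes and the other $\ell_k$ do not. In type (P), the form $\ell_i\,d\Phi$ equals $\lambda_i\,d\ell_i\neq0$ there. In type (S), the form $\ell_i^2\,d\Phi$ equals $-f_i\,d\ell_i$. Hence $C\cap\{\ell_i=0\}$ lies in finitely many subspaces of codimension two. It has pure codimension two, so it is a union of some of them.

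(b) If $\xi\in V$ and $\ell_i(\xi)\ne0$, then $C=(C\cap\{\ell_i=0\})+\mathbb C\xi$. By (a) this is a union of hyperplanes, a contradiction.

(c) We use a classical fact [8]: if $\operatorname{Hess}F$ vanishes on $C$, then the general fibres of the projective Gauss map have positive dimension and their closures are linear. In that case a general $x\in C$ lies in a two-dimensional subspace $\Pi\subset C$.

Group the indices according to proportionality of the restrictions $\ell_i|_\Pi$, and let $\Phi_I$ be the partial sum over a group $I$. On $\Pi$, each of the $N+1$ partial derivatives of $\Phi_I$ is homogeneous of degree $-1$ and has poles on at most one line. Different groups have different lines, and the sum over all groups vanishes. So these derivatives have no poles, and therefore vanish on $\Pi$.

There are finitely many index sets. Hence there are a nonempty $I$ and a vector $\xi\ne0$ such that $d\Phi_I=0$ on $C\cap U$ and $\ell_i(\xi)=0$ for all $i\in I$.

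The function $\chi=\partial_\xi\Phi_I$ is $0$ in type (P) and $\sum_{I}f_i(\xi)/\ell_i$ in type (S). It vanishes on $C$ and is invariant under translation along $\xi$. If $\chi\not\equiv0$, then $C$ is a component of the zero set of $\chi$. If $\chi\equiv0$, then $C$ is a component of the zero set of the nonzero, translation-invariant form $d\Phi_I$. In both cases $C$ is invariant, so $\xi\in V$. ∎

Restriction to a general complement of $V$ preserves the type of $\Phi$ and the rank of $C$. We therefore assume that **$V=0$, so that the rank is $N+1$**.

### 2.2. A function that must have a pole

Let $F^{e-1}$, with $e\ge2$, be the highest power of $F$ dividing $d\Phi$. Near a point $x\in C\cap U$, the function $\Phi-\Phi(x)$ vanishes to order $e$ on every local component of $C$. Hence it equals $F^eR$ with $R$ holomorphic.

On $C$ we have $d\Phi/F^{e-1}=eR\,dF$. Thus $R|_C$ is a nonzero rational function, homogeneous of degree $-de$ and locally bounded on $C\cap U$. Define on $C$

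$$
\Delta=R^{N+1}(\operatorname{Hess}F)^e .
$$

By Lemma 1(c), $\Delta\not\equiv0$. Its degree is

$$
-de(N+1)+e(N+1)(d-2)=-2e(N+1)<0 .
$$

So $\Delta$ has a pole along some prime divisor $E$ of the normalization of the projective hypersurface. By local boundedness and Lemma 1(a), $E$ lies over a subspace $Z$ of codimension two contained in some $\{\ell_i=0\}$.

Choose linear coordinates $(u,v,z)$, with $z\in\mathbb C^{N-1}$, such that $Z=\{u=v=0\}$. Take $u$ general among the forms vanishing on $Z$. Then $s=v/u$ is regular at a general point of $E$, and no $\ell_i$ is proportional to $u$. Near such a point the normalization has coordinates $(\tau,z)$ in which

$$
u=\tau^\nu,\qquad s=\sigma(\tau,z),
$$

with $\sigma$ holomorphic. We call this piece of $C$ *the branch*. Below, $z$ is general, orders of vanishing are measured in powers of $u$, and $O(u^\gamma)$ means $u^\gamma$ times a holomorphic function.

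**Lemma 2.** *After subtracting a constant multiple of $u$ from $v$ and a constant from $\Phi$, we have $\Phi=0$ on the branch, $\sigma(0,z)=0$, and*

$$
\Phi=\sum_{k\ge1}A_k(z)\frac{s^k}{u}+\sum_{k\ge1}b_ks^k+\sum_{i,j\ge0}\Psi_{ij}(z)\,u^{i+j}s^i. \tag{1}
$$

*Here the $A_k$ are linear forms, all zero in type (P), and the $b_k$ are constants.*

*Proof.* Each $\ell_i$ vanishing on $Z$ is a multiple of some $u(s-s_i)$. Hence

$$
\Phi=A(s,z)/u+\Lambda\log u+B(s)+\Psi(u,v,z),
$$

where $\Psi$ is holomorphic and collects the other indices. The function $B'$ is rational, and $A=\sum_q z_qA^{(q)}(s)$ with each $A^{(q)}$ rational. In type (P) we have $A=0$, and in type (S) we have $\Lambda=0$. On the branch, all derivatives of $\Phi$ in the coordinates $(u,s,z)$ vanish.

Suppose $A=0$. Then $B'\not\equiv0$. The equation $u\,\partial_u\Phi=0$ gives $\Lambda=0$, and $\partial_s\Phi=0$ gives $B'(\sigma)=O(u)$. So $\sigma(0,z)$ is a zero of $B'$. In particular it is constant, and $B$ is holomorphic there.

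Suppose $A\ne0$. The equations $\partial_z\Phi=0$ give $A^{(q)}(\sigma)=O(u)$ for all $q$. So $\sigma(0,z)$ is again constant, and every $A^{(q)}$ is holomorphic and zero there. Since $\Phi$ is constant and $A/u$ is bounded on the branch, $B(\sigma)$ is bounded. Hence $B$ is holomorphic there too.

Now shift $s$ and expand, absorbing constants into $\Psi_{00}$. ∎

Since $C$ is not a hyperplane, $\sigma\not\equiv0$. Write

$$
\sigma=\psi(z)u^a+\text{higher terms},
$$

where $\psi\ne0$ and $a>0$ is rational. Let $r$ be the denominator of $a$ in lowest terms.

Give $u$ weight 1 and $s$ weight $a$, and let $w$ be the least weight of a term of (1). Then

$$
\widetilde\Phi=u^{-w}\Phi(u,u^ay,z)
$$

is holomorphic in $(u^{1/r},y,z)$. Its value at $u=0$ is a nonzero polynomial $Q(y)$. The terms of $Q$ correspond one-to-one to the terms of weight $w$ in (1), and their exponents are congruent modulo $r$.

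Finally, work in the chart $z_1=1$, where the branch is the graph $v=\varphi=u\sigma$. Let $\partial^2\varphi$ be the Hessian matrix of $\varphi$ in the $N-1$ variables $u,z_2,\dots,z_{N-1}$. Put

$$
M=u^{-1-a}J(\partial^2\varphi)J,\qquad J=\operatorname{diag}(u,1,\dots,1),\qquad\delta=\operatorname{ord}\det M .
$$

The entries of $M$ are holomorphic in $(\tau,z)$, so $\delta\ge0$.

**Lemma 3.**

*(a) The number $\psi$ is a root of $Q$ of multiplicity at least $e$, and $Q$ has at least $e+1$ terms. If the multiplicity is exactly $e$, then $\sigma$ is holomorphic in $(u^{1/r},z)$.*

*(b) We have*

$$
(N+1)\frac we+\delta<2a+4. \tag{2}
$$

*(c) Suppose $\sigma=\sigma_1+O(u^{a+\gamma})$ with $\gamma>0$, where $\sigma_1$ is a homogeneous function of degree zero of $u$ and $\rho\le N-1$ linear forms in $z$. Then $\delta\ge(N-1-\rho)\gamma$.*

*Proof.* (a) The derivatives $\partial_y^j\widetilde\Phi$ with $j<e$ vanish on $y=\sigma/u^a$. Letting $u\to0$ gives the multiplicity. By the Vandermonde determinant, a nonzero polynomial with at most $e$ terms has no nonzero root of multiplicity $e$ or more (Hajós's lemma). For the last claim, apply the implicit function theorem to $\partial_y^{e-1}\widetilde\Phi=0$.

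(b) At a general point of the branch, write $F=\theta\cdot(v-\varphi)$ with $\theta$ a unit. On $C$, Euler's identity turns $\operatorname{Hess}F$ into $(d-1)^2$ times the bordered Hessian of $F$ in the chart. Row and column operations then give

$$
\operatorname{Hess}F=\pm(d-1)^2\theta^{N+1}\det\partial^2\varphi .
$$

On the branch we also have

$$
e!\,R\,\theta^e=\partial_v^e\Phi=u^{-e}\partial_s^e\Phi=O(u^{w-ea-e}).
$$

The unit $\theta$ therefore drops out of $\Delta$:

$$
\Delta=\text{const}\cdot(\partial_v^e\Phi)^{N+1}(\det\partial^2\varphi)^e .
$$

Since $\Delta$ has a pole along $E$,

$$
0>\frac{\operatorname{ord}\Delta}{e}\ge(N+1)\Big(\frac we-a-1\Big)+(N-1)(1+a)-2+\delta .
$$

This is (2).

(c) The function $u\sigma_1$ is homogeneous of degree one in $\rho+1$ linear forms, so its Hessian has rank at most $\rho$. Thus $M=M_1+O(u^\gamma)$, where $M_1$ is bounded and has rank at most $\rho$. Expand $\det M$ by columns. ∎

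### 2.3. An identity for reciprocals

For real forms, the next lemma follows from the Sylvester–Gallai theorem. For complex forms we use a Hermitian double count, in the spirit of the positivity arguments of [9].

**Lemma 4.** *Let $\mu_1,\dots,\mu_K$ be pairwise nonproportional complex linear forms such that*

$$
\Big(\sum_k\frac1{\mu_k}\Big)^2=\sum_k\frac1{\mu_k^2}. \tag{3}
$$

*Then they span a space of dimension at most two.*

*Proof.* Put $q_k=1/\mu_k$. Call a maximal set of indices whose forms span a two-dimensional space a *line*. Any two indices lie on exactly one line.

For a line $L$, choose a point $z^0$ at which exactly the forms indexed by $L$ vanish. Evaluate (3) at $z^0+\varepsilon z$, multiply by $\varepsilon^2$, and let $\varepsilon\to0$. This gives

$$
\Big(\sum_{k\in L}q_k\Big)^2=\sum_{k\in L}q_k^2. \tag{4}
$$

Let $H$ be the set where $\mu_1=0$ and no other $\mu_k$ vanishes. For $L\ni1$, comparing the simple poles along $\mu_1=0$ in (4) gives $\sum_{k\in L\setminus\{1\}}q_k=0$ on $H$. Summing over these lines gives $\sum_{k\ne1}q_k=0$ on $H$. Hence, at every point of $H$,

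$$
\begin{aligned}
0&=\Big|\sum_{k\ne1}q_k\Big|^2-\sum_{L\ni1}\Big|\sum_{k\in L\setminus\{1\}}q_k\Big|^2
=\sum_{L\not\ni1}\ \sum_{\substack{k,k'\in L\\k\ne k'}}q_k\overline{q_{k'}}\\
&=\sum_{L\not\ni1}\Big(\Big|\sum_{k\in L}q_k^2\Big|-\sum_{k\in L}|q_k|^2\Big),
\end{aligned}
$$

where the last step uses (4). Every summand is nonpositive, so every summand is zero. Thus $q_k^2/q_{k'}^2$ is a positive real number on $H$ whenever $k,k'$ lie on a line missing 1. This is impossible if $\mu_1,\mu_k,\mu_{k'}$ are linearly independent. ∎

## 3. The Rank Bounds and Their Proof

### 3.1. The complex statement

**Theorem 1.** *A curved ridge of $\Phi$ has rank at most 4 in type (P), and at most 5 in type (S). If $\Phi$ has a curved ridge, the same bounds hold for the dimension of the span of $\ell_1,\dots,\ell_n$.*

*Proof.* The second statement follows from the first and Lemma 1(b). For the first, we may assume $V=0$. Suppose that $N\ge4$ in type (P), or that $N\ge5$ in type (S). We derive a contradiction.

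**Case 1: no term $A_ks^k/u$ has weight $w$.** This always holds in type (P).

At most one term $b_ks^k$ has weight $w$. By Lemma 3(a), at least $e$ terms $\Psi_{ij}u^{i+j}s^i$ have weight $w$. Their exponents $i$ are distinct and congruent modulo $r$, so one of them has $i\ge(e-1)r$. Moreover, $\deg Q\ge e$ and no term of weight $w$ contains a negative power of $u$. Therefore

$$
w\ge(e-1)r(1+a),\qquad w\ge ea. \tag{5}
$$

By (2), $5w/e<2a+4$. If $r\ge2$, then (5) gives $w/e\ge1+a$, which is impossible. So $a$ is an integer, and $5a<2a+4$ gives $a=1$.

Now $10(e-1)\le5w<6e$, so $e=2$. As $w$ is an integer, $w=2$. Inequality (2) becomes $N+1+\delta<6$. Hence

$$
N=4,\qquad\delta<1 .
$$

This excludes Case 1 in type (S).

In type (P), Lemma 3(a) gives

$$
Q(y)=b_2y^2+\Psi_{10}y+\Psi_{02}=b_2(y-\psi)^2,\qquad\sigma=\psi u+O(u^2).
$$

Write each form not vanishing on $Z$ as $\ell_i=m_i(z)+\alpha_iu+\beta_iv$. Expanding the logarithms, we find

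$$
-2b_2\psi=\Psi_{10}=\sum_i\frac{\lambda_i\beta_i}{m_i},\qquad
b_2\psi^2=\Psi_{02}=-\frac12\sum_i\frac{\lambda_i\alpha_i^2}{m_i^2}.
$$

Collect proportional denominators in the first formula and absorb the constants. This gives $\psi=\sum_k1/\mu_k$ with pairwise nonproportional $\mu_k$. The second formula says that $\psi^2$ is a linear combination of inverse squares of linear forms. Comparing double poles gives $\psi^2=\sum_k1/\mu_k^2$.

By Lemma 4, $\psi$ is a function of two linear forms. Lemma 3(c), with $\rho=2$ and $\gamma=1$, gives $\delta\ge1$. This contradiction completes type (P).

**Case 2: some term $A_ks^k/u$ has weight $w$.** We are now in type (S), with $N\ge5$.

Here $k=\deg Q$ and $w=ka-1$. Lemma 3(a) gives $k\ge er$, so $w/e\ge ra-\frac12$. By (2),

$$
6ra-3<2a+4\le2ra+4 .
$$

The positive integer $ra$ therefore equals 1. Thus $a=1/r$ and $w\ge e-1$, while (2) gives $w<e$.

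In a term of weight $w$, the exponent of $u$ is one of $-1,0,\dots,e-1$. By Lemma 3(a) all of these occur, and

$$
Q(y)=A_k\,y^{k-er}(y^r-\psi^r)^e. \tag{6}
$$

The term with $u$-exponent zero is $b_{k-r}s^{k-r}$. Hence $-eA_k\psi^r=b_{k-r}\ne0$, and $\psi$ is a function of the single form $A_k(z)$.

Lemma 3(a) gives $\sigma=\psi u^a+O(u^{2a})$, and Lemma 3(c) gives $\delta\ge3a$. Inequality (2) now yields $6w/e<4-a$. Since $w\ge e-1$, we conclude that

$$
e=2,\qquad a\le\tfrac12,\qquad 1\le w<\tfrac43 .
$$

We claim that $\Psi_{01}$ and $\Psi_{10}$ are functions of the two forms $A_k$ and $A_{k+1}$. By (6), the term of weight $w$ with $u$-exponent one has coefficient $A_k\psi^{2r}$, which is a function of $A_k$. There are two possibilities.

- The term is $\Psi_{10}us$. Then $w=1+a$, so $\Psi_{01}=0$, and the claim holds.
- The term is $\Psi_{01}u$. Then $w=1$ and $k=2r$. On the branch, $y=\psi+O(u^a)$, so $Q(y)=O(u^{2a})$. The coefficient of $u^a$ in the equation $\widetilde\Phi=0$ therefore gives
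$$
A_{k+1}\psi^{k+1}+b_{r+1}\psi^{r+1}+\Psi_{10}\psi=0,
$$
and the claim holds again.

Since $w>0$, we have $\Psi_{00}=0$. On the branch, $\partial_u(u\Phi)=0$ in the coordinates $(u,s,z)$. This equation reads

$$
\sum_{i\ge1}b_is^i+2u(\Psi_{01}+\Psi_{10}s)+O(u^2)=0. \tag{7}
$$

Substitute $s=u^ay$ and divide by $u^w$. At $u=0$, the left side becomes $-2A_k\psi^ry^{k-2r}(y^r-\psi^r)$, which has $\psi$ as a simple root.

Let $\sigma_1$ be the corresponding solution of (7) with the term $O(u^2)$ deleted. By the implicit function theorem, $\sigma=\sigma_1+O(u^{a+2-w})$. By the claim, $\sigma_1$ is a function of $u,A_k,A_{k+1}$. It is homogeneous of degree zero, because $\Psi_{01}$ and $\Psi_{10}$ have degree $-1$.

Lemma 3(c) gives $\delta\ge2(2-w)$. Consequently

$$
(N+1)\frac w2+\delta\ge3w+2(2-w)\ge5\ge2a+4,
$$

which contradicts (2). ∎

### 3.2. Consequences

**Theorem 2.** *Suppose the objective $g$ of (FP) has a curved ridge $S$.*

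*(a) If $p=1$, cancel proportional factors between numerator and denominator. The remaining factors span a space of affine functions of dimension at most four. In particular, $g$ is a function of at most three linear ratios.*

*(b) If $m=1$, then $S$ lies in the zero set of a nonzero homogeneous polynomial in at most five linearly independent affine functions.*

*Proof.* Homogenize $g$. If $p=1$, then $\log g$ is of type (P), up to a constant. If $m=1$, merge the terms with proportional denominators and discard constant terms, which gives type (S).

Since $S$ is connected and analytic, its complex Zariski closure is irreducible. The closure is a hypersurface because $g$ is not constant. It is defined over $\mathbb R$, and it is not a hyperplane. Its cone is therefore a curved ridge of $\Phi$, and Theorem 1 applies. ∎

The optimal set of (FP) is semialgebraic. So if $p=1$ and the remaining factors span at least five dimensions, the optimal set is covered by finitely many hyperplanes and a set of dimension at most $N-2$.

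The next corollary replaces the bounds five and seven of [7, Theorems 2.1 and 7.1] by four. It also needs only one multiple component of degree at least two, with no condition on the rest of that member.

**Corollary 3.** *Let $G_1,G_2$ be coprime products of linear forms of the same degree, at least two, spanning a pencil with irreducible general member. Suppose that some member has a multiple irreducible component of degree at least two, or that a third member $G_3$ is a product of linear forms. Then the factors of $G_1G_2$ span a space of dimension at most four.*

*Proof.* In the first case, the component is a curved ridge of $\log(G_1/G_2)$. In the second case, normalize so that $G_3=G_1+G_2$. For general $c$, the member $G_1=cG_2$ is a curved ridge of $c\log G_1+\log G_2-(c+1)\log G_3$. ∎

## 4. Computational Complexity in the Presence of a Ridge

The following is an instance of the known cluster effect [10]. It is not used elsewhere in the paper.

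**Proposition 4.** *Suppose all factors of (FP) are nonconstant and positive on the initial box, and the optimal set contains a curved ridge. Then, for some $c>0$ and all small $\varepsilon$, the algorithm of [1] needs at least $c\,\varepsilon^{-(N-1)/2}$ iterations.*

*Proof.* For small $\eta$, the tree of longest-edge bisections contains all cells of a grid whose edges lie in $(\eta/2,\eta]$.

Take a compact patch of the ridge on which no coordinate function has a critical point. The part of the patch within distance $\kappa\eta$ of the grid hyperplanes has area $O(\kappa)$, and each cell contains area $O(\eta^{N-1})$. So, for a small fixed $\kappa$, there are $\Omega(\eta^{-(N-1)})$ cells containing an optimal point at distance at least $\kappa\eta$ from the boundary of the cell.

The relaxation of [1] replaces $\log h$, for $h=h_{11}$, by its chord on the range $[h^l,h^u]$ of $h$ over the box. The error is at least $(h-h^l)(h^u-h)/\big(2(h^u)^2\big)$, and all other errors have the same sign. On each of the cells above, and on each of its ancestors, the upper bound therefore exceeds $\max_D g$ by $\Omega(\eta^2)$.

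If $\eta$ is a sufficiently large constant multiple of $\sqrt\varepsilon$, all these cells must be subdivided before termination. ∎

Example 1 below thus requires $\Omega(1/\varepsilon)$ iterations. The logarithmic estimate stated in [1, Theorem 5] therefore does not hold in general.

## 5. Examples

**Example 1 (the bound for products is attained).** We use the desmic pencil of [7, Section 6.2]. Put

$$
G_1=(x_1^2-1)(x_3^2-x_2^2),\qquad G_2=(x_3^2-1)(x_2^2-x_1^2).
$$

Then $G_1+G_2=(x_2^2-1)(x_3^2-x_1^2)$. On $D=[1.9,2.1]\times[2.3,2.6]\times[3.9,4.1]$, the function

$$
g=\frac{4G_1G_2}{(G_1+G_2)^2}=1-\Big(\frac{G_1-G_2}{G_1+G_2}\Big)^2
$$

is a product of eight ratios of positive affine functions. These functions span four dimensions.

The optimal set is the surface $G_1=G_2$, which passes through $(2,\sqrt6,4)$. It is curved, since its section by $x_3=4$ is $x_2^2(x_1^2+14)=31x_1^2-16$. By Lemma 1(b) it has rank four.

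**Example 2 (an arrangement that does not come from a pencil).** This example is modelled on the stress of a complete bipartite framework inscribed in a conic [11]. Take

$$
s=(1,2,3),\quad t=(-1,-2,-4),\quad\alpha=(1,-2,1),\quad\beta=(2,-3,1).
$$

Then $\sum\alpha_i=\sum\alpha_is_i=\sum\beta_j=\sum\beta_jt_j=0$. With $\zeta=x_2-x_1^2$, define affine functions and exponents

$$
\ell_{ij}=(s_i-x_1)(x_1-t_j)-\zeta,\qquad\lambda_{ij}=\alpha_i\beta_j(s_i-t_j).
$$

The row and column sums of $(\lambda_{ij})$ vanish. So does

$$
\sum_{i,j}\frac{\lambda_{ij}}{(s_i-x_1)(x_1-t_j)}=\sum_{i,j}\alpha_i\beta_j\Big(\frac1{s_i-x_1}+\frac1{x_1-t_j}\Big).
$$

Hence

$$
\Phi=\sum_{i,j}\lambda_{ij}\log\ell_{ij}=-\tfrac12K(x_1)\zeta^2+O(\zeta^3),
$$

where

$$
K(x_1)=\sum_{i,j}\frac{\lambda_{ij}}{(s_i-x_1)^2(x_1-t_j)^2},\qquad K(0)=\frac{43}{48}.
$$

On a small box about the origin, the product of ratios $e^\Phi$ is therefore maximal exactly on the parabola $\zeta=0$.

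A direct check shows that the lines $\ell_{ij}=0$ and $\ell_{i'j'}=0$ meet in a point on no third line whenever $i\ne i'$ and $j\ne j'$. If the nine lines formed three or more members of a pencil without fixed components, any such pair would belong to the same member. These pairs connect all nine lines, so there is no such pencil.

**Example 3 (a curved ridge of a sum of ratios).** With the data of Example 2,

$$
\sum_{i,j}\lambda_{ij}\frac{s_i+t_j-2x_1}{\ell_{ij}}=(\partial_{x_1}+2x_1\partial_{x_2})\Phi=-\tfrac12K'(x_1)\zeta^2+O(\zeta^3).
$$

The function $K$ is not constant. Near a point of the parabola close to the origin where $K'\ne0$, this sum or its negative is maximal exactly on the parabola. Adding a constant to each ratio makes the numerators positive. So rank three occurs for $m=1$.

**Example 4 (no bound for $m=2$).** Let $N\ge2$, $D=[N-\frac12,N+\frac12]^N$ and $r_k=1/x_k-1/N$. Then

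$$
g=\sum_{k,k'=1}^N(1+r_k)(1-r_{k'})=N^2-\Big(\sum_k\frac1{x_k}-1\Big)^2
$$

is an instance of (FP) with $m=2$ and $p=N^2$. Its optimal set is $\sum_k1/x_k=1$.

After homogenizing, a vector $\xi$ in the vertex would satisfy $\xi_0(\sum_k1/x_k)^2=\sum_k\xi_k/x_k^2$ identically. This forces $\xi=0$, so the ridge has rank $N+1$.

## 6. Conclusions

In the two classical special cases of (FP), curved ridges are a low-dimensional phenomenon. For a single product, the largest possible rank is exactly four. For a sum of linear ratios, it lies between three and five. For sums of arbitrarily many products of two ratios, it is unbounded.

We have not determined the exact value for $m=1$, nor classified the ridges of rank four. We also do not know whether ridges of *maximizers* have bounded rank for each fixed $p\ge2$. Stationarity alone does not suffice there: for any product of ratios $G$, the function $G+1/G$ is minimal along $G=1$.
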